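\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\newcommand{\tW}{\tilde W}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\req}[1]{Eq.~(\ref{#1})}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}

\title{Maxwell's Construction at Large but Finite Connectivity:\\
Resource Allocation and the Random Field Kac Model\\
in Three and More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent random resources on a $d$-dimensional lattice. Nodes
within distance $L$ are joined by links without resistance, and the total
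bandwidth per node is fixed. Mean-field theory predicts clusters of balanced
nodes, described by Maxwell's construction. We prove that they exist for
$d\ge3$ and large but finite $L$. More generally, in the associated random field
Ising model, at any temperature and for any field distribution with a finite
mean, each Maxwell tangent with exactly two points of contact gives a
first-order transition for $d\ge 3$ and large $L$. Its position and jump converge
to the mean-field values. The disorder need not be weak or symmetric, and the
two-point condition excludes at most countably many bandwidths. Below the
mean-field critical bandwidth, the density has no jump at any $L$. For Gaussian
resources of unit variance at zero temperature no bandwidth above the critical
one is excluded, and the threshold is $\sqrt{\pi/2}$. The proof replaces the spin
flip of the Peierls argument by a cyclic exchange among copies of the system
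placed on a loop around the critical point.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Network optimization and disordered magnets have long been known to share their
mathematics. Ground states of a ferromagnet in a random field are minimum cuts
\cite{picard}, and a nested family of minimum cuts describes the most even way of
distributing a load \cite{fujishige,hajek}. In both subjects mean-field theory
gives explicit phase diagrams. It is much harder to decide which of their
singularities are present when each node has finitely many neighbors.

Yeung and Wong \cite{yw,yw2} studied the allocation of random resources through
links of limited bandwidth. They fixed the total bandwidth $\tW$ of a node and let
the connectivity diverge. For Gaussian resources of unit variance they found a
transition at $\tW=\sqrt{\pi/2}$. Above it, a fraction $f_{\rm bal}$ of the nodes
end with a common level of resources, where
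\begin{equation}
\label{fbal}
 f_{\rm bal}=\erf\bigl(\tW f_{\rm bal}/\sqrt2\bigr),\qquad f_{\rm bal}>0.
\end{equation}
They determined the common level from the conservation of resources, and
recognized the result as Maxwell's equal-area rule. They supported it by
simulations on random networks.

Networks that occupy space raise a further difficulty. Suppose that the nodes of a
lattice are linked up to a distance $L$. The corresponding magnet is the random
field Ising model with a Kac interaction. As Lebowitz and Penrose \cite{lp} showed
for systems without disorder, the limit $L\to\infty$ produces Maxwell's
construction in every dimension. This limit cannot tell whether the plateau is
flat at any finite $L$, since distant regions may settle at slightly different
levels. Indeed, Aizenman and Wehr \cite{aw}, confirming the argument of Imry and Ma
\cite{im}, proved that in $d\le2$ the free energy of a finite-range Ising model
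with independent Gaussian fields is differentiable in the mean of the field at all
temperatures, including zero. In those dimensions the plateau is rounded for
every $L$.

The known positive results fall into two groups. Without disorder, mean-field
transitions have been established at large finite range by contour methods
\cite{cp,bz,lmp} and by reflection positivity \cite{bcc}. With disorder, Imbrie
\cite{imbrie} and Bricmont and Kupiainen \cite{bk} proved ordering in $d\ge3$ for
weak symmetric fields. Ding and Zhuang \cite{dz} found a short proof in which the
spins and the fields inside a contour are flipped together. It has been extended to
all subcritical temperatures \cite{dlx} and to other models with a local symmetry
\cite{chen}, again for weak disorder. The random field Kac model itself has been
analyzed in one dimension \cite{copv} and under block averaging \cite{kuelske}. We
know of no earlier proof that it orders up to the mean-field threshold, even for
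Gaussian fields. Near that threshold the field at a node is as strong as its total
coupling, and the two phases differ on only a small fraction of the nodes. For a
general distribution, no symmetry relates the phases or locates their coexistence.

We have two aims. The first is to prove Maxwell's construction in $d\ge3$ at large
finite $L$, for any distribution with a finite mean and at any temperature. The
only condition is that the common tangent touch the mean-field free energy at
exactly two points. At zero temperature, and for links without resistance, this
yields a macroscopic set of nodes whose final resources are exactly equal. A
matching bound shows that the mean-field critical bandwidth is the correct
threshold as $L\to\infty$.

The second aim is to give a Peierls argument that needs neither symmetry nor a
cluster expansion. The two phases can be joined by a path around the critical
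point. We place copies of the system along this path, all with the same disorder,
and pass the interior of a contour from each copy to the next. This removes the
interface at a small cost in surface energy. The cost in the bulk is bounded by the
sum of a random field over the interior. That field is built from monotone
quantities obeying a conservation law, and we show that such quantities fluctuate
no more than independent variables do. The coarse graining of Chalker
\cite{chalker} and of Fisher, Fr\"ohlich and Spencer \cite{ffs} then applies, as it
does in \cite{dz}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:analysis}
introduces its free energy. The theorems are stated in Section~\ref{sec:results}.
Section~\ref{sec:high} treats the limit of high connectivity and constructs the
path. Section~\ref{sec:finite} contains the Peierls argument, and
Section~\ref{sec:conclusion} lists what remains open.

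\section{The model}
\label{sec:model}

The nodes form the torus $(\Z/M\Z)^d$, with $N=M^d$ and $M>2L$. Two nodes are
linked, written $i\sim j$, if $0<\|i-j\|_\infty\le L$. The connectivity is
$c=(2L+1)^d-1$. A sum over $(ij)$ counts each link once.

The capacities $\Lambda_i$ are independent with a common distribution $\rho$.
Throughout we assume $\E|\Lambda_i|<\infty$, where $\E$ is the average over the
capacities. A current $y_{ij}=-y_{ji}$ flows from $j$ to $i$, and the final
resource of node $i$ is
\begin{equation}
 r_i=\Lambda_i+\sum_{j\sim i}y_{ij},\qquad |y_{ij}|\le W=\tW/c .
\end{equation}
The total bandwidth $\tW>0$ does not depend on $L$. A link is {\it unsaturated} if
$|y_{ij}|<W$.

We call the currents optimal if they minimize $\sum_ir_i^2$. The optimal vector $r$
is unique by strict convexity. If $i\sim j$ and $r_j>r_i$, then $y_{ij}=W$, since
otherwise a larger current would lower the cost. We shall see that the same $r$
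minimizes every convex cost, including the quadratic shortage cost of \cite{yw}.
Thus this is the model of \cite{yw} with resistance $R=0$, and the chemical
potentials of that paper are $\mu_i=\min(r_i,0)$. For $R>0$ the plateau is found
there to have the slope $R/(R+cf_{\rm bal})$, so exact balance is expected only
at $R=0$.

\section{Analysis}
\label{sec:analysis}

\subsection{The Free Energy}

For $n_i\in\{0,1\}$ and a real level $t$, consider the energy
\begin{equation}
\label{Ht}
 H(n)=W\sum_{(ij)}|n_i-n_j|-\sum_i(\Lambda_i-t)n_i .
\end{equation}
In the spins $2n_i-1$ this is the random field Ising model with coupling $W/2$ and
fields $(\Lambda_i-t)/2$. Its relation to the allocation problem is the usual
duality of flows and cuts \cite{picard,fujishige}. The current leaving the set
$\{n_i=1\}$ is $\sum_in_i(\Lambda_i-r_i)$, and it cannot exceed the first term of
\req{Ht}. Hence, for any admissible currents,
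\[
 H(n)\ge-\sum_i(r_i-t)n_i\ge-\sum_i(r_i-t)_+ .
\]
For optimal currents, both inequalities are equalities when $n_i=\one\{r_i>t\}$ or
$n_i=\one\{r_i\ge t\}$. Therefore
\begin{equation}
\label{levels}
 \one\{r_i>t\}\ \text{ and }\ \one\{r_i\ge t\}\ \text{ are the smallest and the
 largest ground states.}
\end{equation}
Moreover the optimal $r$ minimizes $\sum_i(r_i-t)_+$ for all $t$ at once. Since
$\sum_ir_i$ is fixed, it minimizes the sum of any convex function of the $r_i$.

We need to vary the coupling as well as the level. For $p=(w,s)$ with $w\ge0$, let
\begin{equation}
\label{Hp}
 H_p(n)=-\sum_i\Lambda_in_i-\sum_i\phi_i^p(n),\qquad
 \phi_i^p(n)=sn_i+\frac wc\sum_{j\sim i}n_in_j .
\end{equation}
Equation (\ref{Ht}) is the case $p=p(t)=(\tW,-\tW-t)$. At temperature $T$, the free
energy of a set $\mathcal E$ of configurations is
\[
 F_p(\mathcal E)=-T\ln\sum_{n\in\mathcal E}e^{-H_p(n)/T}.
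\]
We write $F_p$ when there is no restriction, and $\avg{\cdot}_p$ for the Gibbs
average. At $T=0$ these denote their limits as $T\downarrow0$, namely the minimum
energy and the uniform average over ground states. The monotonicity properties and
integral identities below are proved for $T>0$, and pass to this limit at fixed $N$.

We use two correlation inequalities. Nondecreasing functions of $n$ are positively
correlated in any Ising model with nonnegative couplings and arbitrary fields (FKG,
\cite{fkg}). Bounded nondecreasing functions of independent real variables are
positively correlated (Harris, \cite{harris}).

We also use the standard facts about the thermodynamic limit. Cutting the torus into
large cubes changes $F_p$ by a small multiple of $N$. By the law of large numbers,
$F_{p(t)}/N$ therefore converges in $L^1$, as $M\to\infty$, to a nonrandom concave
function $f_L(t)$. Its derivative
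\[
 m_L(t)=f_L'(t)
\]
is nonincreasing. Where it exists, $N^{-1}\sum_in_i$ converges to it in probability
under $\E\avg{\cdot}_{p(t)}$. This follows from the exponential Chebyshev
inequality for $T>0$, and for $T=0$ from the fact that the density of a ground
state is a supergradient of $F_{p(t)}/N$. A jump of $m_L$ is a first-order
transition. At $T=0$, by \req{levels}, it is an atom in the limiting distribution of
the final resources.

\subsection{Maxwell's Construction}

Let $g(z)=T\ln(1+e^{z/T})$, with $g(z)=z_+$ at $T=0$. For $0\le m\le1$ put
\begin{equation}
\label{Phi}
 G(s)=\E g(\Lambda+s),\quad I(m)=\sup_s\,[sm-G(s)],\quad
 \Phi_p(m)=I(m)-wm^2-sm .
\end{equation}
The function $I$ is finite, convex and continuous on $[0,1]$, and $\Phi_p$ is the
mean-field free energy.

Suppose that $\Phi_{p(t_o)}$ has more than one minimizer, the smallest and the
largest being $m_-<m_+$. We call $(t_o,m_-,m_+)$ a {\it Maxwell segment}. The
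equality of the two minima is the equal-area rule. The segment is {\it simple} if
there are no other minimizers.

Let $\rho_T$ be the distribution of $\Lambda+T\zeta$, where $\zeta$ is an
independent standard logistic variable. Let $\|\rho_T\|_\infty$ be the essential
supremum of its density, or $\infty$ if it has none. Define
\begin{equation}
 \tW_c=\frac1{2\|\rho_T\|_\infty}.
\end{equation}
Since $G'(s)=\rho_T((-s,\infty))$ almost everywhere, the Lipschitz constant of $G'$
is $\|\rho_T\|_\infty$. By the duality between smoothness and strong convexity,
$I(m)-\tW m^2$ is convex exactly when $\tW\le\tW_c$. Hence there is a Maxwell segment
whenever $\tW>\tW_c$.

\section{Results and Physical Implications}
\label{sec:results}

\subsection{Above the Critical Bandwidth}

\begin{theorem}
\label{thm:jump}
Let $d\ge3$ and $T\ge0$, let $\rho$ have a finite mean, and let $(t_o,m_-,m_+)$ be a
simple Maxwell segment. For every sufficiently large $L$ there is a level $t_L$ at
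which $m_L$ is discontinuous. These levels can be chosen so that, as $L\to\infty$,
\[
 t_L\to t_o,\qquad m_L(t_L-0)\to m_+,\qquad m_L(t_L+0)\to m_- .
\]
\end{theorem}

At zero temperature the balance is exact already in finite networks. To avoid
incomplete boxes, we state this for the sides
\begin{equation}
\label{sides}
 M=2^Jb,\quad J\ge3,\qquad\text{where}\quad
 \ell=\lfloor\sqrt L\rfloor,\quad b=\ell\lfloor L/(2\ell)\rfloor .
\end{equation}

\begin{theorem}
\label{thm:cluster}
Let $T=0$ in Theorem~\ref{thm:jump}, and let $\eps>0$. There is $L_0$ such that for
all $L\ge L_0$ and all $M$ as in \req{sides}, with probability at least $1-\eps$,
there is a level $t^*$ with
\[
 |t^*-t_o|\le\eps,\qquad
 \Bigl|\frac1N\#\{i:r_i=t^*\}-(m_+-m_-)\Bigr|\le\eps .
\]
If $\rho$ has no atoms then, almost surely and for any optimal currents, these nodes
form a single cluster connected by unsaturated links.
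\end{theorem}

Both theorems are proved in Section~\ref{sec:finite}.

\subsection{Below the Critical Bandwidth}

The converse holds at every connectivity. Its proof is a cavity recursion in which
the capacity of the removed node is averaged first, a device also used in
\cite{ggw}.

\begin{theorem}
\label{thm:below}
Let $T\ge0$ and $\tW<\tW_c$. For all $d$ and $L$, the function $m_L$ is Lipschitz
with constant $\chi=1/[2(\tW_c-\tW)]$.
\end{theorem}

\begin{proof}
Take $T>0$. Consider any finite graph with degrees at most $c$, any constants $s_i$,
and the energy $-\sum_i(\Lambda_i+s_i+s)n_i-2W\sum_{(ij)}n_in_j$. We show by
induction on the number of nodes that $s\mapsto\E\avg{n_i}$ is $\chi$-Lipschitz for
each $i$.

Let $\avg{\cdot}^{(\alpha)}$ refer to the graph without $i$, with $s_j$ raised by
$2W\alpha$ at each neighbor $j$ of $i$. Interpolating between $n_i=0$ and $n_i=1$
gives
\[
 \avg{n_i}=g'\bigl(\Lambda_i+s_i+s+\theta(s)\bigr),\qquad
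 \theta(s)=2W\sum_{j\sim i}\int_0^1\avg{n_j}^{(\alpha)}d\alpha .
\]
The cavity field $\theta$ does not depend on $\Lambda_i$, and it is nondecreasing in
$s$ by FKG. Its mean is $2\tW\chi$-Lipschitz by induction, with $\theta=0$ for a
single node. Hence $\E\avg{n_i}=\E G'(s_i+s+\theta(s))$ has Lipschitz constant at
most $\|\rho_T\|_\infty(1+2\tW\chi)=\chi$. The bound passes to $M\to\infty$. The
case $T=0$ follows by letting $T\downarrow0$ first, because
$\|\rho_T\|_\infty\le\|\rho_0\|_\infty$.
\end{proof}

\subsection{The Phase Diagram}

\begin{corollary}
\label{cor}
Let $d\ge3$ and $T\ge0$, and let $\rho$ have a finite mean.
\begin{enumerate}
\item[(a)] If $\tW<\tW_c$, then $m_L$ is continuous for every $L$. For all but
countably many $\tW>\tW_c$, every Maxwell segment is simple, and $m_L$ has a jump for
all large $L$.
\item[(b)] If $\rho$ is Gaussian, then $m_L$ has a jump for every $\tW>\tW_c$ and all
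large $L$. For unit variance and $T=0$, one has $\tW_c=\sqrt{\pi/2}$,
$t_o=\E\Lambda$, and $m_+-m_-=f_{\rm bal}$ as given by \req{fbal}.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Suppose that at $\tW$ some segment has a third minimizer. Choose an interval
with rational ends that contains it and lies in $(m_-,m_+)$. For $w>\tW$ and any
$s$, the function $\Phi_{(w,s)}$ lies strictly above its chord on $(m_-,m_+)$. Thus
$\tW$ is the largest $w$ for which the chosen interval contains a minimizer of some
$\Phi_{(w,s)}$. There are countably many such intervals. Theorems~\ref{thm:jump}
and~\ref{thm:below} give the rest.

(b) The density $\rho_T$ is log-concave and analytic, hence strictly unimodal. At
$m=G'(s)$ we have $\Phi_{p(t)}''(m)=1/\rho_T(-s)-2\tW$. For $\tW>\tW_c$ the function
$\Phi_{p(t)}$ is therefore strictly convex, then strictly concave, then strictly
convex. It has at most two minimizers. Now let $T=0$ and the variance be one, and
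write $1-2m=\erf(z/\sqrt2)$. Then
\[
 \Phi_{p(t)}'(m)=t-\E\Lambda-z+\tW\erf(z/\sqrt2).
\]
At $t=\E\Lambda$ the two minimizers correspond to the nonzero roots of
$z=\tW\erf(z/\sqrt2)$, which gives \req{fbal}.
\end{proof}

For Gaussian capacities with a negative mean, the critical bandwidth, the balanced
level and the balanced fraction of \cite{yw} are thus the limits of sharp features
present at finite connectivity. By \cite{aw}, the condition $d\ge3$ cannot be dropped.

Other distributions can have several plateaus. Let $T=0$ and $\Lambda=\pm1$ with
equal probabilities, so that $I(m)=-\min(m,1-m)$. For $\tW<2$ there are two simple
segments, at $t_o=\pm(1-\tW/2)$. On neither of them are the two phases related by a
spin flip. They merge into a segment that is not simple at $\tW=2$, and one simple
segment remains for $\tW>2$.

\section{The High Connectivity Limit}
\label{sec:high}

From now on $d\ge3$, $T$, $\rho$, $\tW$ and a simple segment are fixed, and $M$ is as
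in \req{sides}. We write
\[
 p(t_o)=(\tW,s_o),\quad \Phi=\Phi_{p(t_o)}-\min\Phi_{p(t_o)},\quad
 \Delta=m_+-m_-,\quad m_0=\tfrac12(m_++m_-).
\]
Thus $\Phi\ge0$ vanishes only at $m_\pm$. Constants $C$ depend only on the fixed
data, unless other arguments are shown. The symbol $o(1)$ refers to $L\to\infty$. It
is uniform in $M$, with all other parameters held fixed.

\subsection{Cells and Blocks}

Divide the torus into {\it blocks} of side $b$ and volume $v=b^d$, and divide these
into {\it cells} of side $\ell$. The blocks form a torus $\TT$ of side $2^J$. For
$A\subset\TT$, we write $|A|$ for its number of blocks, and $i\in A$ when the node $i$
lies in one of them. For large $L$ we have $L/3\le b\le L/2$. Consequently:
\begin{itemize}
\item any two nodes in the same block or in adjacent blocks are linked;
\item linked nodes lie in blocks at sup-distance at most $3$;
\item $7^{-d}\tW\le Wv\le\tW$.
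\end{itemize}

The {\it profile} $u_i$ of a configuration is the average of $n$ over the cell of $i$.
If two cells are completely linked, then $n_in_j$ and $u_iu_j$ have the same sum over
the links between them. A cell, together with the cells only partly linked to it,
contains $O(\ell L^{d-1})=o(1)c$ nodes. This gives the following rule, for bounded
couplings $w$ that are constant on cells.
\begin{quote}
(P) Replacing $n$ by $u$ on all links with an end in $A\subset\TT$ changes the
energy by $o(1)v|A|$.
\end{quote}

For a cell $Q$ and a possible density $m$, let
\[
 I_Q(m)=-\frac T{\ell^d}\ln\sum_{n\in\{0,1\}^Q:\ \sum n_i=m\ell^d}
 \exp\Bigl(\frac1T\sum_{i\in Q}\Lambda_in_i\Bigr),
\]
and set $e_i=\max_m|I_Q(m)-I(m)|$ for $i\in Q$. The next lemma is the argument of
Lebowitz and Penrose \cite{lp} in the form we need.

\begin{lemma}
\label{lem:lp}
We have $\E e_i=o(1)$. For each fixed $p$ with $w\ge0$,
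\[
 \E F_p/N=\min\Phi_p+o(1),\qquad \E\avg{\Phi_p(u_i)}_p=\min\Phi_p+o(1).
\]
\end{lemma}

\begin{proof}
The sequence $I_Q$ is convex, by Newton's inequalities for elementary symmetric
polynomials. Its Legendre transform differs from
$G_Q(s)=\ell^{-d}\sum_{i\in Q}g(\Lambda_i+s)$ by at most $T\ell^{-d}\ln(\ell^d+1)$.
Hence $e_i\le\sup_s|G_Q(s)-G(s)|+o(1)$. As $g$ is $1$-Lipschitz, the supremum is at
most the $L^1$ distance between the empirical distribution function of the
capacities in $Q$ and that of $\rho$. The mean of this distance tends to zero because
$\E|\Lambda|<\infty$.

By (P), the configurations with a given profile $u$ have free energy
\[
 F_p(u)=\sum_i\Phi_p(u_i)+\frac wc\sum_{(ij)}(u_i-u_j)^2,
\]
up to an error of at most $\sum_ie_i+o(1)N$. There are $e^{o(1)N}$ profiles, and one
of them is constant and close to a minimizer. This proves the estimate of $F_p$.
Finally, $\avg{F_p(u)}_p-F_p$ is $T$ times the entropy of the profile, which is
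$o(1)N$. The last estimate follows because all cells are equivalent under
translations.
\end{proof}

\subsection{A Loop around the Critical Point}
\label{sec:loop}

For $p=(w,s)$ define the tilts $\tau_\pm=s-s_o-2(\tW-w)m_\pm$. By \req{Phi},
\begin{equation}
\label{tilt}
 \Phi_p(m)=\Phi(m)+(\tW-w)(m-m_\pm)^2-\tau_\pm(m-m_\pm)+\text{constant}.
\end{equation}
Along the line $\tau_\pm=0$ the coupling can therefore be switched off while the
density stays at $m_\pm$. We follow these two lines by staircases, since we shall need
each step to change only one parameter.

Let $\delta>0$ be such that $\tW/\delta$ is an integer. The {\it plus branch} starts
at $(\tW,s_o+\delta)$. We raise $s$ by $2\delta m_+$, then lower $w$ by $\delta$, and
repeat until $w=0$. At all its points $\delta\le\tau_+\le3\delta$. The {\it minus
branch} starts at $(\tW,s_o-\delta)$. We lower $w$ by $\delta$, then raise $s$ by
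$2\delta m_-$, and repeat until $w=0$. At all its points
$-3\delta\le\tau_-\le-\delta$.

For $|t-t_o|\le\delta$, form the loop $p_0,p_1,\dots,p_\nu=p_0$, with $p_k=(w_k,s_k)$,
as follows. It starts at $p_0=p(t)$, descends the plus branch, crosses to the minus
branch in one step along $w=0$, and ascends the minus branch. For $0<k<\nu$, put
$\bar m_k=m_+$ or $m_-$ according to the branch of $p_k$.

Take a point of the plus branch with $w=\tW-j\delta$, and shift its $s$ by at most
$\delta/2$. By \req{tilt}, any minimizer $m$ of the resulting $\Phi_p$ satisfies
\[
 \Phi(m)+j\delta(m-m_+)^2\le\tau_+(m-m_+),\qquad 0<\tau_+\le4\delta .
\]
Thus $m\ge m_+$, $\Phi(m)\le4\delta$ and $m-m_+\le4/j$. The minus branch is treated in
the same way. On both branches,
\begin{equation}
\label{close}
 |m-\bar m_k|\le\min\{\omega(\delta),4/j\},\qquad
 \omega(\delta)=\max_{\Phi(m')\le4\delta}\dist(m',[m_-,m_+]).
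\end{equation}
Here $\omega(\delta)\to0$ as $\delta\to0$. Each value of $j$ occurs at most four times,
so the sum of the squares of these bounds over the loop also tends to zero.

\section{Large but Finite Connectivity}
\label{sec:finite}

\subsection{Conservation and Fluctuations}

For a field $(Y_x)_{x\in\TT}$ we write $Y(A)=\sum_{x\in A}Y_x$. Let $B=|s_o|+8\tW$ and
\[
 q(z)=g(z+B)-g(z-B),\qquad \Sigma=\sum_jq(\Lambda_j).
\]
The function $q$ is nondecreasing, with values in $[0,2B]$. Call $Y$ {\it
conservative} if
\begin{itemize}
\item each $Y_x$ is a bounded nondecreasing function of the capacities;
\item $Y$ is covariant under the translations of $\TT$;
\item $\Sigma-Y(\TT)$ is a nondecreasing function of the capacities.
\end{itemize}
Raising one capacity may affect such a field arbitrarily far away, but the total
increase is at most the increase of $q$ at that node. This is enough for
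concentration, with no information on the decay of correlations.

\begin{lemma}
\label{lem:conc}
If $Y$ is conservative, then for all $A\subset\TT$ and all real $\lambda$,
\[
 \ln\E e^{\lambda[Y(A)-\E Y(A)]}\le\tfrac12\lambda^2B^2v|A| .
\]
\end{lemma}

\begin{proof}
Let $\E_\lambda$ be the product measure with density proportional to
$e^{\lambda\Sigma}$, and take $\lambda>0$. Both $Y(A)$ and $\Sigma-Y(A)$ are
nondecreasing. By Harris' inequality,
\[
 \frac d{d\lambda}\ln\E e^{\lambda Y(A)}
 =\frac{\E_\lambda\bigl[Y(A)e^{-\lambda(\Sigma-Y(A))}\bigr]}
 {\E_\lambda\bigl[e^{-\lambda(\Sigma-Y(A))}\bigr]}\le\E_\lambda Y(A).
\]
Harris' inequality also gives $(\E_\lambda-\E)[\Sigma-Y(\TT)]\ge0$. Both measures are
translation invariant, so
\[
 (\E_\lambda-\E)Y(A)=\frac{v|A|}N(\E_\lambda-\E)Y(\TT)
 \le v|A|\,(\E_\lambda-\E)q(\Lambda_j)\le v|A|B^2\lambda .
\]
The last step holds because the variance of $q$ under any measure is at most $B^2$.
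For $\lambda<0$ all the inequalities are reversed. Integration from $0$ completes
the proof.
\end{proof}

Free energy differences supply conservative fields. Every parameter used below has
$0\le w\le\tW$ and $|s-s_o|\le6\tW$. The conditional probability of $n_j=1$ then lies
between $g'(\Lambda_j-B)$ and $g'(\Lambda_j+B)$. Since
$\partial F_p/\partial\Lambda_j=-\avg{n_j}_p$, it follows that
\begin{equation}
\label{cons}
 \Sigma-(F_p-F_{p'})\ \text{ is nondecreasing in the capacities.}
\end{equation}

\begin{lemma}
\label{lem:D}
Let $\gamma>0$, and let $\delta$ be sufficiently small. There is a field $D$ with
\[
 D_x\ge\sum_{0<k<\nu}\sum_{i\in x}\avg{(u_i-\bar m_k)^2}_{p_k},\qquad
 \E D_x\le\bigl(\gamma/4+o(1)\bigr)v .
\]
It is a linear combination of conservative fields, whose number and coefficients do
not depend on $L$ or $M$.
\end{lemma}

\begin{proof}
Let $\psi$ be nondecreasing and $1$-Lipschitz on $[0,1]$, let $s'<s''$, and put
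\[
 Y_x=\int_{s'}^{s''}\sum_{i\in x}\avg{\psi(u_i)}_{(w,s)}\,ds .
\]
By FKG, $Y_x$ is nondecreasing in the capacities. So is
\[
 F_{(w,s')}-F_{(w,s'')}-Y(\TT)=\int_{s'}^{s''}\sum_i\avg{u_i-\psi(u_i)}_{(w,s)}\,ds .
\]
By \req{cons}, $Y$ is conservative. This applies to
$\psi(u)=\frac12(u-\bar m_k)_+^2$ and to $\psi(u)=-\frac12(\bar m_k-u)_+^2$. Define
\[
 D_x=\frac2\delta\sum_{0<k<\nu}\sum_{i\in x}\int_0^{\delta/2}
 \Bigl[\avg{(u_i-\bar m_k)_+^2}_{(w_k,s_k+z)}
 +\avg{(\bar m_k-u_i)_+^2}_{(w_k,s_k-z)}\Bigr]dz .
\]
The lower bound on $D_x$ follows from FKG. By Lemma~\ref{lem:lp}, $u_i$ concentrates
on the minimizers at each fixed parameter. Bounded convergence and \req{close} give
\[
 \E D_x/v\le8\sum_{j\ge0}\min\{\omega(\delta),4/j\}^2+o(1),
\]
and the sum tends to zero with $\delta$.
\end{proof}

\subsection{Exchanging the Interiors}

Take independent copies $n^0,\dots,n^{\nu-1}$ with the same capacities and the total
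energy $\mathbf H=\sum_kH_{p_k}(n^k)$. Indices are read modulo $\nu$.

Given $U\subset\TT$, let $H^U_{p,p'}$ be the energy (\ref{Hp}) with $\phi_i^p$ for
$i\in U$ and $\phi_i^{p'}$ for $i\notin U$. Let $F^U_{p,p'}$ be its free energy. We
reconnect the copies across the boundary of $U$ by setting
\[
 \mathbf H^U=\sum_kH^U_{p_k,p_{k+1}}
 \bigl(n^k\text{ on }U,\ n^{k+1}\text{ on }U^c\bigr).
\]
A cyclic gluing of identical copies is familiar from the calculation of entanglement
entropies \cite{cc}. Here the copies have different parameters. The free energy of
$\mathbf H^U$ is $\mathbf F^U=\sum_kF^U_{p_k,p_{k+1}}$. We bound it by the argument
which shows that marginal contributions lie in the core of a convex game
\cite{shapley}.

\begin{lemma}
\label{lem:X}
There is a field $X$, not depending on $t$ or $U$, such that
\[
 X(\TT)=0,\qquad \E X_x=0,\qquad \mathbf F^U\ge\sum_kF_{p_k}+X(U).
\]
It is a sum of at most $\nu$ conservative fields with signs $\pm1$.
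\end{lemma}

\begin{proof}
Consider one step $p\to p'$. It changes only one parameter, so the functions
$\varphi_i=\phi_i^{p'}-\phi_i^p$ are all nondecreasing in $n$, or all nonincreasing.
Put
\[
 Y_x=\int_0^1\sum_{i\in x}\avg{\varphi_i}_{p+\theta(p'-p)}\,d\theta,
 \qquad\text{so that}\qquad Y(\TT)=F_p-F_{p'} .
\]
By FKG and \req{cons}, $Y$ is conservative in the first case and $-Y$ in the second.

Let $\avg{\cdot}_{U,\theta}$ belong to the energy
$H_p-\theta\sum_{i\notin U}\varphi_i$, whose couplings are nonnegative. The measure
at $p+\theta(p'-p)$ is obtained from it by the weight
$\exp(\theta\sum_{j\in U}\varphi_j/T)$. This weight is monotone in the same direction
as each $\varphi_i$. Hence FKG gives, in both cases,
\[
 F_p-F^U_{p,p'}=\int_0^1\sum_{i\notin U}\avg{\varphi_i}_{U,\theta}\,d\theta\le Y(U^c).
\]

Let $X$ be the sum of the fields $Y$ over the steps. The loop is closed, so
$X(\TT)=0$. Thus $-X(U^c)=X(U)$, and $\E X_x=0$ by translation invariance. The two
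steps adjacent to $p_0$ contribute together
$\int_{s_o-\delta}^{s_o+\delta}\sum_{i\in x}\avg{n_i}_{(\tW,s)}ds$, which does not
depend on $t$.
\end{proof}

The energies $\mathbf H$ and $\mathbf H^U$ differ only on the {\it crossing links},
those with $i\in U$ and $j\notin U$. Explicitly,
\begin{equation}
\label{S}
 \mathbf H^U-\mathbf H=\frac1c\sum_{\rm crossing}S\bigl((n_i^k)_k,(n_j^k)_k\bigr),
 \quad
 S(\alpha,\beta)=\sum_k\bigl[2w_k\alpha_k\beta_k-(w_k+w_{k+1})\alpha_k\beta_{k+1}\bigr].
\end{equation}
The next estimate shows that the exchange removes the interface from copy $0$. Its
constants do not grow with the number of copies.

\begin{lemma}
\label{lem:S}
Let $\alpha,\beta\in[0,1]^\nu$ and
$\xi=\sum_{k\ne0}[(\alpha_k-\bar m_k)^2+(\beta_k-\bar m_k)^2]$. Then
\[
 S(\alpha,\beta)\le
 \tW\bigl[(\alpha_0-m_+)^2+(\beta_0-m_-)^2-(\alpha_0-\beta_0)^2\bigr]
 +8\tW\sqrt\xi+2\tW\xi .
\]
\end{lemma}

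\begin{proof}
Write $S$ as the sum over the steps of
\[
 w_k\alpha_k\beta_k+w_{k+1}\alpha_{k+1}\beta_{k+1}-(w_k+w_{k+1})\alpha_k\beta_{k+1}.
\]
First let $\xi=0$. The steps within a branch and the step along $w=0$ contribute
nothing. The two steps adjacent to $p_0$ contribute
$\tW(\alpha_0\beta_0+m_+^2-2\alpha_0m_+)$ and
$\tW(m_-^2+\alpha_0\beta_0-2m_-\beta_0)$. Their sum is the main term.

Now expand the bilinear form $S$ about this point, keeping $\alpha_0,\beta_0$ fixed.
For $0<k<\nu-1$, the derivative in $\alpha_k$ is at most $|w_k-w_{k+1}|$ in absolute
value. For $k=\nu-1$ it is at most $2\tW$. These bounds add up to $4\tW$, and the same
holds for $\beta$. The linear term is therefore at most $8\tW\sqrt\xi$. The quadratic
term is at most $2\tW\xi$.
\end{proof}

\subsection{Uniform Control of the Disorder}

For $U\subset\TT$, let $\partial U$ be the set of blocks having a nearest neighbor on
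the other side of $U$. Connected sets of blocks are understood with nearest-neighbor
adjacency. The following is the estimate of \cite{chalker,ffs}, with a proof adapted
to the torus. It is the only step that fails in $d=2$.

\begin{lemma}
\label{lem:ffs}
Suppose that $X(\TT)=0$ and $\ln\E e^{\lambda X(A)}\le\lambda^2\sigma^2|A|/2$ for all
$A$ and $\lambda$. Fix $x\in\TT$. With a probability tending to one as
$\alpha\to\infty$, uniformly in $J$, we have $|X(U)|\le\alpha\sigma|A|$ for all
connected $A\ni x$ and all $U$ with $\partial U\subset A$.
\end{lemma}

\begin{proof}
Let $|A|=a$, so that $U$ has at most $da$ boundary edges. Let $U_k$ be the union of
the dyadic cubes of side $2^k$ that are more than half filled by $U$. We use the
discrete isoperimetric inequality in a box $P$ with sides between $2^k$ and
$2^{k+1}$: the smaller of $|P\cap U|$ and $|P\setminus U|$ is at most $C2^k$ times the
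number of boundary edges of $U$ in $P$.

Applied to single cubes, it gives $|U\triangle U_k|\le C2^ka$. Applied to two adjacent
cubes separated by the boundary of $U_k$, it shows that they contain at least
$2^{k(d-1)}/C$ boundary edges of $U$. Hence $U_k$ has at most $a_k=Ca2^{-k(d-1)}$
boundary faces. If $a_k<1$ or $k=J$, then $U_k$ is empty or equals $\TT$, and
$X(U_k)=0$. Thus $X(U)$ is a sum of increments $X(U_k)-X(U_{k+1})$ over levels with
$a_k\ge1$. At these levels $2^k\le C\sqrt a$.

Some walk from $x$ of length at most $2a$ visits all of $A$. Each boundary face of
$U_k$ belongs to a cube that this walk visits. Specify the face by a visited site and
a direction, and list the faces in the order of the visits. The displacements between
successive sites have total length at most $2a$. The number of lists of $j$ faces is
therefore at most $(2d)^j2^{dj}\binom{2a+dj}{dj}$. The faces determine $U_k$ up to its
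complement. For given $a$, there are consequently at most $\exp[C(k+1)a_k]$ pairs
$(U_k,U_{k+1})$.

Each increment is a difference of two sums over sets of size at most $C2^ka$. The
probability that some increment at level $k$ exceeds $\alpha\sigma a/[2(k+1)^2]$ in
absolute value is at most
\[
 4\exp\Bigl[C(k+1)a2^{-k(d-1)}-\frac{\alpha^2a2^{-k}}{C(k+1)^4}\Bigr].
\]
Since $d\ge3$ and $2^k\le C\sqrt a$, this is at most $4\exp(-\alpha^2a^{1/4}/C)$ for
large $\alpha$. The sum over $k\le C\ln(2a)$ and $a\ge1$ tends to zero as
$\alpha\to\infty$.
\end{proof}

Fix two blocks $x,y$. Let $\Omega_{xy}$ be the event that, for every connected
$A\subset\TT$ containing $x$ or $y$,
\begin{equation}
\label{good}
 \sum_{i\in A}\min(e_i,1)\le\gamma v|A|,\qquad D(A)\le\gamma v|A|,\qquad
 \max_{U:\,\partial U\subset A}|X(U)|\le\gamma v|A| .
\end{equation}
This event does not depend on $t$. For any $\gamma>0$ and any sufficiently small
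$\delta$,
\begin{equation}
\label{goodprob}
 \mathbb P(\Omega_{xy})=1-o(1),\qquad\text{uniformly in }x,y .
\end{equation}
To see this, note that there are at most $e^{Ca}$ such sets $A$ of size $a$. The
errors $e_i$ of different cells are independent. By Lemma~\ref{lem:lp} and Hoeffding's
inequality, the first bound fails for a given $A$ with probability at most
$\exp(-\gamma^2av\ell^{-d}/2)$ when $L$ is large. By Lemma~\ref{lem:conc} and
H\"older's inequality, $D-\E D$ and $X$ obey the moment bound of Lemma~\ref{lem:ffs}
with $\sigma^2=C(\delta)v$. The second bound thus fails for a given $A$ with
probability at most $\exp(-\gamma^2av/C(\delta))$. The third follows from
Lemma~\ref{lem:ffs}, with $\alpha=\gamma v/\sigma\to\infty$.

\subsection{Contours}

Fix $0<\eps<\Delta/8$. Give a block the label $\eta=1$ if $u_i\ge m_0$ on at least
half of its nodes, and $\eta=0$ otherwise. A block is {\it pure} if its density is
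within $\eps$ of $m_+$ when $\eta=1$, or of $m_-$ when $\eta=0$. It is a {\it defect}
if it is not pure, or if a nearest neighbor has the other label.

Write $\cN_h(\Gamma)$ for the blocks within sup-distance $h$ of $\Gamma$. Let $K\ge3$
be an integer, to be fixed in Lemma~\ref{lem:gain}. A {\it contour} is a pair
$(\Gamma,U)$ of sets of blocks with $\Gamma\ne\emptyset$ and $\partial U\subset\Gamma$.
It {\it occurs} in a configuration if all blocks of $\Gamma$ are defects and
$\eta=\one_U$ on $\cN_K(\Gamma)$. It is {\it anchored} if some connected set $A$
containing $x$ or $y$ satisfies
\begin{equation}
\label{anchor}
 \cN_{K+3}(\Gamma)\subset A,\qquad |A|\le(d+1)(2K+7)^d|\Gamma| .
\end{equation}
The set $U$ is determined by $\Gamma$ and $U\cap\Gamma$. Hence there are at most
$e^{C(K)a}$ anchored contours with $|\Gamma|=a$.

\begin{lemma}
\label{lem:top}
If no anchored contour occurs, then $x$ and $y$ are pure and have the same label.
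\end{lemma}

\begin{proof}
Suppose that $x$ or $y$ is a defect, or that $\eta(x)\ne\eta(y)$. Let
$P_a=\cN_K(\Gamma_a)$ be the connected components of the $K$-neighborhood of the
defects, where $\Gamma_a$ is the set of defects in $P_a$.

We shall find a nonempty union $\Gamma$ of sets $\Gamma_a$ that satisfies
\req{anchor}, and a function $\vartheta$ that equals $\eta$ on $\cN_K(\Gamma)$ and
changes only along edges with both ends in $\Gamma$. Such a function takes only the
values $0$ and $1$, because it is constant along any path up to the first visit to
$\Gamma$. Then $U=\{\vartheta=1\}$ gives the required contour.

Call $P_a$ small if it fits in a cube of side $2^J-2$. In that case let $Q_a$ be a
smallest cube containing it, whose side is at most $|P_a|$. Keep the gradient of
$\eta$ on the edges within $P_a$, and set it to zero elsewhere. Its circulation around
each plaquette vanishes, since a plaquette with a nonzero edge lies in $P_a$.
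Regarding $Q_a$ as a subset of $\Z^d$, we see that it is the gradient of a function
$\vartheta_a$ that vanishes outside $Q_a$.

If all components are small, then $\eta-\sum_a\vartheta_a$ is constant. By our
supposition, some $Q_a$ contains $x$ or $y$. Take $\Gamma=\Gamma_a$, and let
$\vartheta$ be $\vartheta_a$ plus the constant value of $\eta-\vartheta_a$ on $P_a$.
A path of length at most $d|P_a|$ joins $P_a$ to $x$ or $y$, which gives \req{anchor}.

Otherwise, let $\Gamma$ be the set of all defects in components that are not small,
and put $\vartheta=\eta-\sum_{\rm small}\vartheta_a$. On such a component $P$ each
$\vartheta_a$ is constant. The constant is zero because $P\not\subset Q_a$. Also
$|P|\ge2^J-1$, so a path of length at most $d|P|$ joins $P$ to $x$. Again
\req{anchor} holds.
\end{proof}

\subsection{The Energy of a Contour}

Suppose that we change the profile of copy $0$ from $u$ to $\tilde u$ and then exchange
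the interiors. In view of Lemma~\ref{lem:S}, the mean-field energy released is
\begin{align}
\label{gain}
 \mathcal G(u,\tilde u)={}&\sum_i[\Phi(u_i)-\Phi(\tilde u_i)]
 +W\sum_{\text{not crossing}}\bigl[(u_i-u_j)^2-(\tilde u_i-\tilde u_j)^2\bigr]
 \nonumber\\
 &+W\sum_{\rm crossing}\bigl[(u_i-u_j)^2-(\tilde u_i-m_+)^2-(\tilde u_j-m_-)^2\bigr].
\end{align}
We choose the region to be changed by a slicing argument, as is customary in the
calculus of variations. The profile is moved into small intervals around $m_\pm$.
Using intervals avoids any assumption on the curvature of $\Phi$ at its minima.

\begin{lemma}
\label{lem:gain}
There are $\kappa_*>0$ and $K\ge3$, depending on $\eps$ but not on $L$, $M$ or
$\delta$, with the following property. If $(\Gamma,U)$ occurs for the profile $u$,
there is a function $\tilde u$ with values in $[0,1]$, constant on cells and equal to
$u$ outside $\cN_K(\Gamma)$, such that $\mathcal G(u,\tilde u)\ge\kappa_*v|\Gamma|$.
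\end{lemma}

\begin{proof}
{\it The intervals.} Let $\kappa>0$ be small. Let the left and right ends of an
interval $J_+$ be minimizers of $\Phi(m)-\kappa|m-m_+|$ over $[m_-+\Delta/4,m_+]$ and
over $[m_+,1]$, respectively. At both ends $\Phi\le\kappa$. If $m\ge m_-+\Delta/4$ and
$m^*$ is the nearest point of $J_+$, then
\begin{equation}
\label{slope}
 \Phi(m)-\Phi(m^*)\ge\kappa|m-m^*| .
\end{equation}
Define $J_-$ around $m_-$ in the same way, using $[0,m_-]$ and $[m_-,m_+-\Delta/4]$.
Since the segment is simple, the larger length $\iota$ of these two intervals tends to
zero with $\kappa$. We assume $\iota\le\eps/2$.

{\it The gain in a block.} Let $u_i^*$ be the nearest point to $u_i$ in $J_+$ or
$J_-$, according as the block of $i$ has label $1$ or $0$. Put $z_i=u_i-u_i^*$. For a
block $x'$ define
\[
 v\Psi(x')=\sum_{i\in x'}[\Phi(u_i)-\Phi(u_i^*)]+W\sum_{(ij)\subset x'}(z_i-z_j)^2 .
\]
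Suppose that its label is $1$, the other case being symmetric. Call $i\in x'$ wrong
if $u_i<m_-+\Delta/4$. For a wrong node, $z_i$ differs by at least $\Delta/4$ from
$z_j$ at each of the at least $v/2$ nodes with $u_j\ge m_0$. These links contribute
at least $\kappa_1=7^{-d}\tW\Delta^2/32$, which we assign to $i$. Let $\kappa_2>0$ be
the minimum of $\Phi$ at distance at least $\eps/4$ from $\{m_-,m_+\}$. Take
$\kappa\le\kappa_3=\min(\kappa_1,\kappa_2)/2$.

A wrong node now contributes at least $\kappa_1-\kappa\ge\kappa_3\ge\kappa|z_i|$. Any
other node contributes at least $\kappa|z_i|$ by \req{slope}, and at least
$\kappa_2-\kappa\ge\kappa_3$ if $|z_i|\ge\eps/4$. In a block that is not pure, the
average of $|z_i|$ is at least $\eps/2$. At least a fraction $\eps/4$ of its nodes
then have $|z_i|\ge\eps/4$. We conclude that
\begin{equation}
\label{Psi}
 v\Psi(x')\ge\kappa\sum_{i\in x'}|z_i|\quad\text{always},\qquad
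 \Psi(x')\ge\kappa_3\eps/4\quad\text{if $x'$ is not pure}.
\end{equation}

{\it The gain near the contour.} Write $\cN_h=\cN_h(\Gamma)$. For $0\le h\le K$ put
\[
 E_h=\sum_{x'\in\cN_h}\Psi(x')+\frac Wv\sum_{\rm crossing}(u_i-u_j)^2 .
\]
Both ends of a crossing link lie in $\cN_3$, so there are at most $7^dcv|\Gamma|$ such
links. A pure block of $\Gamma$ has a neighbor with the other label, and this neighbor
lies in $\partial U\subset\Gamma$. If it is also pure, the two densities differ by at
least $\Delta/2$. The links between the two blocks then contribute at least
$7^{-d}\tW\Delta^2/4$ to $E_0$. Thus each block of $\Gamma$ can be charged to an
impure block of $\Gamma$ or to such a pair, and none of these is charged more than
$2d+1$ times. Hence
\begin{equation}
\label{growth}
 \kappa_4|\Gamma|\le E_0\le E_h\le C(2h+1)^d|\Gamma|,
\end{equation}
where $\kappa_4>0$ does not depend on $\kappa$. We now fix $\kappa$ so small that also
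$2\cdot7^d\tW\iota^2\le\kappa_4/4$.

{\it The choice of the layer.} For $3\le h\le K$, let $\tilde u=u^*$ on $\cN_h$ and
$\tilde u=u$ elsewhere. Consider a link that is not crossing. If both ends lie in
$\cN_h$, they have the same label. Its bracket in \req{gain} is then at least
$(z_i-z_j)^2$, because $u^*$ and $z$ are both nondecreasing functions of $u$. If only
the end $i$ lies in $\cN_h$, then $i\notin\cN_{h-3}$ and the bracket is at least
$-2|z_i|$. On a crossing link, the two subtracted squares are each at most $\iota^2$.
By \req{Psi},
\[
 \mathcal G(u,\tilde u)/v\ge E_h-\frac{2\tW}\kappa(E_h-E_{h-3})-\kappa_4|\Gamma|/4 .
\]
If the middle term exceeds $E_h/2$ in absolute value, then
$E_h\ge[1+\kappa/(4\tW)]E_{h-3}$. By \req{growth}, this cannot hold for all
$h=3,6,\dots,K$ when $K$ is a sufficiently large multiple of $3$. For some such $h$ we
obtain the claim with $\kappa_*=\kappa_4/4$.
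\end{proof}

\subsection{The Peierls Estimate}

The parameters are chosen in the following order: $\eps$, then $K$ and $\kappa_*$,
then $\gamma$, then $\delta$, and finally $L$. We include the requirements
$\gamma<\Delta^2/4$ and $\delta\le\eps$.

\begin{lemma}
\label{lem:peierls}
Let $\gamma$ and then $\delta$ be sufficiently small, and let $L$ be sufficiently
large. On $\Omega_{xy}$ the following holds for all $|t-t_o|\le\delta$ and all
anchored contours $(\Gamma,U)$. The set $\mathcal E$ of configurations in which the
contour occurs satisfies
\[
 F_{p(t)}(\mathcal E)-F_{p(t)}\ge\tfrac12\kappa_*v|\Gamma| .
\]
\end{lemma}

\begin{proof}
Let $A$ be as in \req{anchor}, and put $\xi_i=\sum_{k\ne0}(u_i^k-\bar m_k)^2$. Let
$\mathcal T$ be the set of configurations of the copies $k\ne0$ for which
\begin{equation}
\label{typ}
 \sum_{i\in\cN_{K+3}}\xi_i\le2\gamma v|A| .
\end{equation}
By Lemma~\ref{lem:D}, \req{good} and Markov's inequality, $\mathcal T$ has Gibbs
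probability at least $1/2$. Write $\mathbf F(\cdot)$ and $\mathbf F^U(\cdot)$ for the
restricted free energies of $\mathbf H$ and $\mathbf H^U$. Then
\[
 \mathbf F(\mathcal E\times\mathcal T)\le F_{p_0}(\mathcal E)
 +\sum_{k\ne0}F_{p_k}+T\ln2 .
\]
We may assume that $\mathcal E$ is nonempty. Membership in
$\mathcal E\times\mathcal T$ depends only on the profiles of the $\nu$ copies in
$\cN_{K+3}$, and these have $e^{o(1)v|\Gamma|}$ possible values. Hence some class
$\mathcal C\subset\mathcal E\times\mathcal T$, obtained by fixing these profiles,
satisfies
\begin{equation}
\label{step1}
 \mathbf F(\mathcal C)\le F_{p_0}(\mathcal E)+\sum_{k\ne0}F_{p_k}+o(1)v|\Gamma| .
\end{equation}

Let $u$ be the profile of copy $0$ in some member of $\mathcal C$, and take $\tilde u$
from Lemma~\ref{lem:gain}. On the cells with $e_i\le1$, let $\hat u$ be $\tilde u$
rounded to a possible density. On the other cells let $\hat u=u$. Changing the new
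profile at one node changes $\mathcal G$ by at most $C$, and $\Phi$ is uniformly
continuous. By \req{good},
\begin{equation}
\label{step2}
 \mathcal G(u,\hat u)\ge\bigl[\kappa_*-C(K)\gamma-o(1)\bigr]v|\Gamma| .
\end{equation}
Let $\hat{\mathcal C}$ be the class obtained from $\mathcal C$ by prescribing $\hat u$
in place of $u$ on $\cN_{K+3}$ for copy $0$.

We compare $\mathbf F(\mathcal C)$ with $\mathbf F^U(\hat{\mathcal C})$. In both, use
(P) to replace the configurations by their profiles on all links with an end in
$\cN_K$. These links have both ends in $\cN_{K+3}$, so their energies become
constants. They include all the crossing links. The sums over the cells of $\cN_K$ now
factor out, and the sum over the remaining nodes is the same in the two cases. By
\req{S}, the difference $\mathbf F(\mathcal C)-\mathbf F^U(\hat{\mathcal C})$ equals,
up to $o(1)v|\Gamma|$,
\[
 \sum_{i\in\cN_K}\bigl[I_{Q(i)}(u_i)-I_{Q(i)}(\hat u_i)-s(u_i-\hat u_i)\bigr]
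 -2W\sum_{(ij)}(u_iu_j-\hat u_i\hat u_j)-\frac1c\sum_{\rm crossing}S .
\]
Here $Q(i)$ is the cell of $i$, $s=-\tW-t$, and $S$ is evaluated on the profiles of
$\hat{\mathcal C}$.

Replace $I_{Q(i)}$ by $I$, at a cost of at most $2\min(e_i,1)$ per node. Replace $s$ by
$s_o$, at a cost of at most $\delta$ per node. Use the identity
$-2W\sum_{(ij)}u_iu_j=-\tW\sum_iu_i^2+W\sum_{(ij)}(u_i-u_j)^2$, and apply
Lemma~\ref{lem:S} with $\xi=\xi_i+\xi_j$. The main terms add up to
$\mathcal G(u,\hat u)$. The remainders from Lemma~\ref{lem:S} add up to at most
\[
 C\sum_{i\in\cN_3}\bigl(\sqrt{\xi_i}+\xi_i\bigr)\le C(K)\sqrt\gamma\,v|\Gamma|,
\]
by \req{typ} and the Cauchy--Schwarz inequality. Together with \req{step2}, this gives
\begin{equation}
\label{step3}
 \mathbf F(\mathcal C)-\mathbf F^U(\hat{\mathcal C})
 \ge\bigl[\kappa_*-C(K)(\sqrt\gamma+\delta)-o(1)\bigr]v|\Gamma| .
\end{equation}
Finally, removing a restriction lowers a free energy. By Lemma~\ref{lem:X} and
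\req{good},
\begin{equation}
\label{step4}
 \mathbf F^U(\hat{\mathcal C})\ge\mathbf F^U\ge\sum_kF_{p_k}-C(K)\gamma v|\Gamma| .
\end{equation}
The constants $C(K)$ do not depend on $\gamma$ or $\delta$, since the number of copies
enters only the terms $o(1)$. Equations (\ref{step1}), (\ref{step3}) and (\ref{step4})
prove the lemma.
\end{proof}

For $T>0$, the Gibbs probability that some anchored contour occurs is therefore at
most $\sum_{a\ge1}\exp[C(K)a-\kappa_*va/(2T)]=o(1)$ on $\Omega_{xy}$. For $T=0$, no
ground state contains one. By Lemma~\ref{lem:top}, we have proved the following.
\begin{quote}
(O) On $\Omega_{xy}$, for all $|t-t_o|\le\delta$, the blocks $x$ and $y$ are pure and
have the same label with Gibbs probability $1-o(1)$. At $T=0$ this holds in every
ground state.
\end{quote}
Neither (O) nor \req{goodprob} depends on the distance between the two blocks or on
the size of the network.

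\subsection{The Jump and the Balanced Cluster}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $\pi_0$ and $\pi_1$ be the fractions of blocks that are pure with label $0$ and
$1$. Average (O) over $x$ and $y$, and use \req{goodprob}. For large $L$ and
$|t-t_o|\le\delta$,
\[
 \E\avg{\max(\pi_0,\pi_1)}_{p(t)}\ge\E\avg{\pi_0^2+\pi_1^2}_{p(t)}\ge1-\eps .
\]
The mean distance of $N^{-1}\sum_in_i$ from $\{m_-,m_+\}$ is thus at most $2\eps$. Let
$J\to\infty$ at fixed $L$. At every point of differentiability of $f_L$ in this
interval,
\begin{equation}
\label{gap}
 \dist\bigl(m_L(t),\{m_-,m_+\}\bigr)\le2\eps .
\end{equation}

By Lemma~\ref{lem:lp}, $f_L(t)$ converges to the concave function $\min\Phi_{p(t)}$.
The slopes of this limit are at least $m_+$ to the left of $t_o$, and at most $m_-$ to
the right. For large $L$, concavity implies that the one-sided derivatives of $f_L$
exceed $m_0$ at $t_o-\delta/2$, and are less than $m_0$ at $t_o+\delta/2$. Since $m_L$
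is monotone and $4\eps<\Delta$, \req{gap} forces a jump between these two levels. It
goes from within $2\eps$ of $m_+$ to within $2\eps$ of $m_-$. As $\delta\le\eps$ and
$\eps$ is arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Fix a block $x$. Let $t^*$ be the largest $t$ such that more than a fraction $m_0$ of
its nodes have $r_i\ge t$. Take any block $y$, and assume $\Omega_{xy}$.

By \req{good}, $D_x\le\gamma v$. Hence some ground state at $p_1=p(t_o-\delta)$ has
density at least $m_+-\sqrt\gamma>m_0$ in $x$. Likewise, some ground state at
$p_{\nu-1}=p(t_o+\delta)$ has density less than $m_0$ in $x$. By \req{levels},
$|t^*-t_o|\le\delta$.

Since (O) holds for all levels at once, we may apply it at $t^*$. The ground state
$\one\{r_i\ge t^*\}$ has density above $m_0$ in $x$, so its density in $y$ is within
$\eps$ of $m_+$. The ground state $\one\{r_i>t^*\}$ has density at most $m_0$ in $x$,
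so its density in $y$ is within $\eps$ of $m_-$. The fraction of the nodes of $y$ with
$r_i=t^*$ is therefore within $2\eps$ of $\Delta$. The level $t^*$ does not depend on
$y$, and averaging over $y$ gives
\[
 \E\Bigl|\frac1N\#\{i:r_i=t^*\}-\Delta\Bigr|\le2\eps+o(1).
\]
The first assertion follows by Markov's inequality, starting from a smaller $\eps$.

For the second, note that $r$ is constant on each cluster $P$ of unsaturated links.
All links leaving $P$ are saturated, so this constant is
$(\sum_{i\in P}\Lambda_i+jW)/\#P$ for some integer $j$. If $\rho$ has no atoms, then
almost surely no two such numbers coincide for disjoint sets of nodes. Each level set
of $r$ is then a single cluster.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In three and more dimensions, every simple Maxwell segment of the mean-field theory
becomes a first-order transition at large but finite range. This holds at all
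temperatures and for any capacity distribution with a finite mean. For resource
allocation without resistance, a macroscopic set of nodes then ends with exactly the
same resources, however large the network is. For Gaussian capacities, the threshold
and the size of this set approach the values found by Yeung and Wong.

Conservation, which determined the balanced level in their calculation, also drives
the proof. The free energy changes around a closed loop add up to zero, so the bulk
cost of removing a contour has mean zero and the coexistence point need not be
located in advance. Together with monotonicity, conservation also bounds the
fluctuations of this cost.

Several questions remain. We have not treated segments with three or more points of
contact, or the point $\tW=\tW_c$. The results do not exclude further jumps whose size
vanishes as $L\to\infty$, and they do not determine the critical behavior at fixed
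$L$. It would also be of interest to know whether the same phase diagram holds on
nearest-neighbor lattices of high dimension.

\end{document}
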